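\documentclass[letterpaper,peerreview,final,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\M}{\mathcal M}
\newcommand{\Hi}{\mathcal H}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\coker}{coker}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Generalized rank weights: a refined duality statement and its converse for bounded gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be a linear code of length $n$ over $\mathbb F_{q^m}$, endowed with the rank metric over $\mathbb F_q$. Ducoat proved in \cite{duc} that the generalized rank weights of $C$ and the reflected weights of $C^\perp$ form a partition of $\{1,\dots,n\}$. Nested Gabidulin codes show that every partition occurs when $n\leq m$, but this fails for longer codes. We turn the duality statement into an equivalence, for every $q$ and every length, under the assumption $\alpha\beta\leq m$, where $\alpha$ and $\beta$ are the largest gaps in the two sequences of weights. The bound $\alpha\beta$ is optimal for all $\alpha,\beta\geq2$ except $\alpha=\beta=2$. Optimality follows from additional inequalities between the weights of a code and those of its dual. Finally, as $m$ tends to infinity, we show that almost every partition occurs if $n\leq 2^{m/300}$, and that almost none occurs if $n/2^{m/2}$ tends to infinity.
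\end{abstract}

\section{Introduction}
Fix a prime power $q$ and integers $m,n\geq 1$, and write $K=\mathbb F_q$ and $L=\mathbb F_{q^m}$. For integers $u\leq v$, we denote by $(u,v]$ the set $\{u+1,\dots,v\}$, and we put $[n]=(0,n]$. A code of length $n$ is an $L$-subspace of $L^n$. Dimensions are taken over $L$ unless we write $\dim_K$.

Let $\Gamma_n$ be the set of subspaces of $L^n$ which are stable under the componentwise $q$-th power. It is closed under sums and intersections, and its elements are the subspaces having a basis in $K^n$ (\cite{stich}, Lemma 1). The rank of a vector, in the sense of Gabidulin \cite{gabi}, is the least dimension of an element of $\Gamma_n$ containing it. Following Kurihara, Matsumoto and Uyematsu \cite{kuri}, the generalized rank weights of a code $C$ of dimension $k$ are
$$\M_r(C)=\min\{\dim V\mid V\in\Gamma_n,\ \dim(C\cap V)\geq r\},\qquad 0\leq r\leq k.$$
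They satisfy $0=\M_0(C)<\M_1(C)<\dots<\M_k(C)\leq n$ (see \cite{kuri,duc}), so they are encoded by the set
$$\Hi(C)=\{\M_1(C),\dots,\M_k(C)\}\subset[n],$$
which we call the \emph{hierarchy} of $C$.

For $A\subset[n]$, set $A^\vee=\{n+1-i\mid i\in[n]\setminus A\}$, and note that $A^{\vee\vee}=A$. Let $C^\perp$ be the dual of $C$ for the standard bilinear form. Ducoat obtained the following analogue of Wei's theorem \cite{wei} (\cite{duc}, Theorem I.3).

\begin{thm}\label{tD}
Every code $C$ satisfies $\Hi(C^\perp)=\Hi(C)^\vee$.
\end{thm}

This relation has since been extended to matrix codes \cite{rav,mpm}, to demi-polymatroids \cite{bms,gj} and to codes over rings \cite{zheng}. General frameworks for it were given by Xu, Kan and Han \cite{xkh} and by Di Giusto, Gorla and Ravagnani \cite{dgr}. These theorems start from a code and produce a partition. They do not decide whether a given pair $(A,A^\vee)$ comes from a code and its dual.

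Gorla, Lorenzo Garc\'ia, Mart\'inez-Pe\~nas and Salizzoni \cite{seq} characterized the sequences of generalized weights in several metrics, assuming that suitable chains of MDS, MRD or MSRD codes exist. In our setting, their method shows that every $A\subset[n]$ is a hierarchy when $n\leq m$ (Proposition \ref{pshort}). For $n>m$ there are obstructions. If $A=\{a_1<\dots<a_k\}$ and $a_0=0$, let
$$\gap(A)=\max_{1\leq r\leq k}(a_r-a_{r-1}),\qquad \gap(\emptyset)=1.$$
Then $\gap(\Hi(C))\leq m$ for every code (see \cite{mp} and Proposition \ref{pquot}). In this range, complete hierarchies have been computed for special families, such as certain reducible codes \cite{red} and near MRD codes \cite{mnt}. Giannoni and Neri \cite{gn} and Giannoni \cite{gia} recently gave probabilistic constructions of long codes for which a fixed number of weights are large. To our knowledge, no general converse of Theorem \ref{tD} was known for $n>m$.

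After some preliminaries in Section II, we prove in Section III our main result, in which both hierarchies are prescribed exactly and neither $n$ nor $q$ is restricted.

\begin{thm}\label{tA}
Let $A,B\subset[n]$ satisfy $\gap(A)\gap(B)\leq m$. There exists a code $C\subset L^n$ with $\Hi(C)=A$ and $\Hi(C^\perp)=B$ if and only if
$$A=\{1,\dots,n\}\setminus\{n+1-b\mid b\in B\}.$$
\end{thm}

In Section IV, we strengthen the conclusion of Theorem \ref{tD}: a stretch of widely spaced weights of $C$ forces many weights of $C^\perp$.

\begin{thm}\label{tB}
Let $C$ be a code of length $n$ and dimension $k$, let $0\leq j<j+r\leq k$, and set $N=n-\M_j(C)$. Let $\alpha\geq2$ be an integer such that
$$\M_{j+i}(C)-\M_j(C)\geq\alpha i\quad\text{for every }1\leq i\leq r.$$
If $r=1$ or $\alpha\leq m-2$, then
$$|\Hi(C^\perp)\cap[N]|\geq\Bigl(\alpha-\frac1r\Bigr)\frac Nm.$$
\end{thm}

The case $r=1$ is the Singleton bound for a quotient of $C$. More generally, for $\alpha r\leq m+1$, the inequality corresponds, through the dictionary of \cite{mnt}, to the bound of Bartoli, Csajb\'ok, Marino and Trombetti on evasive subspaces (\cite{bcmt}, Corollary 4.9). The new range is $\alpha r>m+1$. We use it to show that the bound in Theorem \ref{tA} cannot be lowered.

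\begin{cor}\label{cB}
Let $\alpha,\beta\geq2$ be integers with $(\alpha,\beta)\neq(2,2)$, and assume that $m<\alpha\beta$. For infinitely many $n$, there is a set $A\subset[n]$ with $\gap(A)=\alpha$ and $\gap(A^\vee)=\beta$ which is not the hierarchy of any code in $L^n$.
\end{cor}

In Section V, we determine, up to a constant factor in the exponent, the lengths for which the converse of Theorem \ref{tD} holds for almost all partitions.

\begin{thm}\label{tC}
Let $\pi(q,m,n)$ be the proportion of the subsets of $[n]$ which are hierarchies of codes in $L^n$. Let $m\to\infty$, with $q$ and $n$ depending arbitrarily on $m$.
\begin{enumerate}
\item If $n\leq 2^{m/300}$, then $\pi(q,m,n)\to1$.
\item If $n/2^{m/2}\to\infty$, then $\pi(q,m,n)\to0$.
\end{enumerate}
\end{thm}

We do not determine the best constant in the exponent, and we do not describe all hierarchies for every pair $(m,n)$. Our existence proofs are probabilistic.

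\section{General properties of hierarchies}
Let $(e_1,\dots,e_n)$ be the canonical basis of $L^n$, and let $F_i=\langle e_1,\dots,e_i\rangle$. We identify $F_i$ with $L^i$, so that $\Gamma_i\subset\Gamma_n$.

Every $U\in\Gamma_n$ of codimension $N$ is the kernel of a surjection $p:L^n\to L^N$ whose matrix has entries in $K$. The map $W\mapsto p^{-1}(W)$ is a bijection from $\Gamma_N$ onto the set of elements of $\Gamma_n$ containing $U$, and
\begin{equation}\label{equot}
\dim p^{-1}(W)=\dim W+\dim U,\qquad \dim(C\cap p^{-1}(W))=\dim(p(C)\cap W)+\dim(C\cap U).
\end{equation}

\begin{prop}\label{pquot}
Let $C$ have length $n$ and dimension $k$, and let $0\leq j<k$. There is a code $C'$ of length $n-\M_j(C)$ and dimension $k-j$ such that
$$\M_i(C')\geq\M_{j+i}(C)-\M_j(C)\quad\text{for }1\leq i\leq k-j.$$
In particular, $\gap(\Hi(C))\leq m$.
\end{prop}

\begin{proof}
Choose $U\in\Gamma_n$ of dimension $\M_j(C)$ with $\dim(C\cap U)\geq j$. Since $\M_{j+1}(C)>\M_j(C)$, we have $\dim(C\cap U)=j$. By (\ref{equot}), the code $C'=p(C)$ has the required properties. Every vector has rank at most $m$, so $\M_1(C')\leq m$, which gives the last assertion.
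\end{proof}

Given $A=\{a_1<\dots<a_k\}\subset[n]$, we write $a_0=0$ and $\kappa(i)=|A\cap[i]|$.

\begin{defn}
A code $C\subset L^n$ has \emph{shape} $A$ if $\dim(C\cap F_i)=\kappa(i)$ for every $i$. For such a code, a subspace $V\in\Gamma_n$ is \emph{excessive} if $\dim(C\cap V)>\kappa(\dim V)$. Equivalently, $\dim V<a_r$, where $r=\dim(C\cap V)$.
\end{defn}

\begin{lem}\label{lshape}
If $C$ has shape $A$ and no excessive subspace, then $\Hi(C)=A$.
\end{lem}

\begin{proof}
The subspace $F_{a_r}$ shows that $\M_r(C)\leq a_r$. If $V\in\Gamma_n$ and $\dim(C\cap V)\geq r$, then $\kappa(\dim V)\geq r$, so $\dim V\geq a_r$.
\end{proof}

The next proof is the nested code argument of \cite{seq}, applied to Gabidulin codes.

\begin{prop}\label{pshort}
If $n\leq m$, then for every $A\subset[n]$ there is a code of shape $A$ with no excessive subspace.
\end{prop}

\begin{proof}
Let $y_1,\dots,y_n\in L$ be linearly independent over $K$. For $d\in[n]$, set
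$$G_d=\Bigl\{x\in L^n\Bigm| \sum_i x_iy_i^{q^e}=0\text{ for }0\leq e\leq d-2\Bigr\}.$$
These codes decrease with $d$, and the nonzero words of $G_d$ have rank at least $d$ \cite{gabi}. As $G_a$ is defined by $a-1$ equations, we can choose a nonzero $g_a\in G_a\cap F_a$ for each $a\in A$. Its rank is at least $a$, so $g_a\notin F_{a-1}$. Hence the $g_a$ span a code $C$ of shape $A$. If $V\in\Gamma_n$ and $\dim(C\cap V)=r\geq1$, then $V$ contains a nonzero word of $\langle g_{a_r},\dots,g_{a_k}\rangle\subset G_{a_r}$. Thus $\dim V\geq a_r$.
\end{proof}

\section{The converse for bounded gaps: proof of Theorem \ref{tA}}
Necessity is Theorem \ref{tD}. For sufficiency, set $\alpha=\gap(A)$ and $\beta=\gap(A^\vee)$, so that $\alpha\beta\leq m$. By Theorem \ref{tD} and Lemma \ref{lshape}, we only need a code of shape $A$ with no excessive subspace. If $\alpha=1$ or $\beta=1$, then $A=[k]$ and $F_k$ is such a code. We therefore assume that $\alpha,\beta\geq2$.

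We construct codes $C_i\subset F_i$ of shape $A\cap[i]$, starting from $C_0=0$, by the rule
$$C_{i+1}=\begin{cases}C_i&\text{if }i+1\notin A,\\ C_i+L(x+e_{i+1})\ \text{ for a suitable }x\in F_i&\text{if }i+1\in A.\end{cases}$$
We regard $C_i$ as a code of length $i$, so its excessive subspaces belong to $\Gamma_i$. The vectors $x$ are chosen to keep a certain potential small, following the method of conditional expectations \cite{as}.

For $V\in\Gamma_i$, define
$$r_i(V)=\dim(C_i\cap V),\qquad c_i(V)=i-\dim V,\qquad s_i(V)=i-\dim(C_i+V),$$
$$\delta_i(V)=\dim V-a_{r_i(V)},\qquad \eta_i(V)=\beta s_i(V)-c_i(V).$$
Thus $V$ is excessive for $C_i$ exactly when $\delta_i(V)<0$. We say that $V$ is \emph{$i$-active} if $V\neq F_i$ and
$$\eta_j(V\cap F_j)\geq1\quad\text{for every }j\leq i\text{ such that }V\cap F_j\neq F_j.$$
Define $\varphi$ on the integers by
$$\varphi(\delta)=0\ \ (\delta\leq-2),\qquad\varphi(-1)=6,\qquad\varphi(0)=3,\qquad\varphi(\delta)=2^{1-\delta}\ \ (\delta\geq1),$$
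and set
$$\omega_i(V)=q^{-(\delta_i(V)+1)c_i(V)}\varphi(\delta_i(V)),\qquad \Psi_i=\sum_{V\ i\text{-active}}\omega_i(V).$$
The proof rests on two lemmas.

\begin{lem}\label{ldetect}
If $\Psi_i<6$, then $C_i$ has no excessive subspace.
\end{lem}

\begin{lem}\label{lstep}
Let $i<n$, and assume that $C_i$ has no excessive subspace.
\begin{enumerate}
\item If $i+1\notin A$, then $C_{i+1}$ has no excessive subspace and $\Psi_{i+1}\leq\frac56\Psi_i+\varepsilon$, where $\varepsilon=\frac32$ if $i\in A\cup\{0\}$ and $\varepsilon=\frac14$ otherwise.
\item If $i+1\in A$, then $\Psi_{i+1}\leq\frac89\Psi_i$ for some choice of $x$.
\end{enumerate}
\end{lem}

We first deduce the theorem. We claim that the codes can be chosen so that no $C_i$ has an excessive subspace, with $\Psi_i<6$ for $i\in A\cup\{0\}$ and $\Psi_i<\frac{13}2$ for the other values of $i$. This holds for $i=0$, since $\Psi_0=0$. Assume that it holds for $i$. If $i+1\notin A$, it holds for $i+1$ by the first part of Lemma \ref{lstep}, because
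$$\tfrac56\cdot6+\tfrac32=\tfrac{13}2\qquad\text{and}\qquad\tfrac56\cdot\tfrac{13}2+\tfrac14<\tfrac{13}2.$$
If $i+1\in A$, the second part gives $\Psi_{i+1}<\frac89\cdot\frac{13}2<6$, and Lemma \ref{ldetect} applies. The code $C_n$ then proves Theorem \ref{tA}.

\begin{proof}[Proof of Lemma \ref{ldetect}]
Suppose that there is an excessive subspace, and take one, say $V$, of largest dimension $\ell$. Put $r=r_i(V)>\kappa(\ell)$. Since $F_i$ is not excessive, $V\neq F_i$. If $\delta_i(V)\leq-2$, adjoining to $V$ a vector of $K^i\setminus V$ would give a larger excessive subspace. Hence $\delta_i(V)=-1$ and $\omega_i(V)=6$. It remains to show that $V$ is $i$-active.

Since $\kappa(\ell)<r\leq\ell$, some element of $[\ell]$ is outside $A$. It follows that any $\beta$ consecutive integers of $(\ell,n]$ include one outside $A$. Otherwise, their reflections would be $\beta$ consecutive positive integers missing $A^\vee$ and lying below an element of $A^\vee$, contrary to $\gap(A^\vee)=\beta$.

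If $V$ is not $i$-active, there is $j\leq i$ for which $c=c_j(V\cap F_j)$ and $s=s_j(V\cap F_j)$ satisfy $c\geq1$ and $c\geq\beta s$. The subspace $V'=V+F_j$ has dimension $\ell+c$. The space $C_i+V$ contains $C_j+(V\cap F_j)$, which has codimension $s$ in $F_j$. Therefore $\dim(C_i+V')\leq\dim(C_i+V)+s$, and
$$\dim(C_i\cap V')\geq r+c-s.$$
On the other hand, $(\ell,\ell+c]$ contains at least $s$ integers outside $A$, so
$$\kappa(\ell+c)\leq\kappa(\ell)+c-s<r+c-s.$$
Thus $V'$ is excessive, which contradicts the choice of $V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lstep}]
Call $V'\in\Gamma_{i+1}$ a child of $V=V'\cap F_i$. The children of $V\in\Gamma_i$ are $V$ itself and the $q^{c_i(V)}$ subspaces
$$V_v=V+L(v+e_{i+1}),$$
where $v$ runs through representatives of $K^i/(V\cap K^i)$. If a child of $V$ is $(i+1)$-active, then either $V=F_i$ or $V$ is $i$-active.

When $V$ is $i$-active, we abbreviate its parameters at stage $i$ by $r,c,s,\delta,\eta,\omega$. Then $\delta\geq0$ and $\eta\geq1$. For every $\delta\geq0$, we have
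\begin{equation}\label{ephi}
q^{-(\delta+1)}+\frac{\varphi(\delta+1)}{\varphi(\delta)}\leq\frac56,
\end{equation}
since the left-hand side is at most $\frac12+\frac13$ for $\delta=0$, and at most $\frac14+\frac12$ for $\delta\geq1$.

\emph{1) Assume that $i+1\notin A$.} A child $V'$ of any $V\in\Gamma_i$ satisfies $C_{i+1}\cap V'=C_i\cap V$ and $\dim V'\geq\dim V$, so it is not excessive.

Let $V$ be $i$-active. For the child $V$, the pair $(\delta,c)$ becomes $(\delta,c+1)$. For each of the $q^c$ other children, it becomes $(\delta+1,c)$. The sum of $\omega_{i+1}$ over all children is therefore $\omega$ times the left-hand side of (\ref{ephi}).

The only child of $F_i$ which can be active is $F_i$ itself. It contributes at most $q^{-(d+1)}\varphi(d)$, where $d=i-a_{\kappa(i)}$. If $i\in A\cup\{0\}$, then $d=0$ and this is at most $\frac32$. Otherwise $d\geq1$ and it is at most $\frac14$.

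\emph{2) Assume that $i+1\in A$.} Choose $x$ uniformly in $F_i$. Since $C_{i+1}+F_i=F_{i+1}$, we have $\eta_{i+1}(F_i)=-1$, so $F_i$ has no active child. Let $V$ be $i$-active. Using
$$C_{i+1}+V_v=C_i+V+L(x-v)+L(v+e_{i+1}),$$
we divide its children into three classes.

\begin{itemize}
\item For the child $V$, the parameters $r,s,\delta$ are unchanged and $c$ increases by one, so $\eta$ decreases by one. This child contributes at most $q^{-(\delta+1)}\omega$ to $\Psi_{i+1}$, and it contributes nothing if $\eta=1$.

\item For a child $V_v$ with $x-v\notin C_i+V$, the parameters $r,c$ are unchanged, $\delta$ increases by one and $s$ decreases by one, so $\eta$ decreases by $\beta\geq 2$. Together these children contribute at most $\omega\varphi(\delta+1)/\varphi(\delta)$, and they contribute nothing if $\eta\leq2$.

\item For a child $V_v$ with $x-v\in C_i+V$, the parameters $c,s$ are unchanged and $r$ increases by one. Thus $\delta$ becomes $\delta'=\delta+1-g$, where $g=a_{r+1}-a_r\leq\alpha$. Each $V_v$ falls in this class with probability $q^{-ms}$. The expected contribution of the class is therefore at most
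$$q^{c}\,q^{-ms}\,q^{(g-1)c}\,\frac{\varphi(\delta')}{\varphi(\delta)}\,\omega=q^{gc-ms}\,\frac{\varphi(\delta')}{\varphi(\delta)}\,\omega.$$
The assumption $m\geq\alpha\beta$ gives $gc-ms\leq-\alpha\eta$. Moreover, $\varphi(\delta')\leq3\cdot2^{-\delta'}$ and $\varphi(\delta)\geq2^{1-\delta}$, so $\varphi(\delta')/\varphi(\delta)\leq\frac34\,2^\alpha$. Hence the expected contribution is at most
$$\tfrac34\,2^{-\alpha(\eta-1)}\omega\leq\tfrac34\,4^{1-\eta}\omega.$$
\end{itemize}

Adding the three classes and dividing by $\omega$, we obtain at most $\frac34$ if $\eta=1$, at most $\frac12+\frac3{16}$ if $\eta=2$, and, by (\ref{ephi}), at most $\frac56+\frac3{64}$ if $\eta\geq3$. All three numbers are less than $\frac89$. The expectation of $\Psi_{i+1}$ is thus at most $\frac89\Psi_i$, and a suitable $x$ exists.
\end{proof}

The theorem and Proposition \ref{pquot} bound the extension degree needed by a partition, independently of its length.

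\begin{cor}
For every $q$ and every $A\subset[n]$, the least $m$ for which $A$ is the hierarchy of a code in $\mathbb F_{q^m}^n$ lies between $\max\{\gap(A),\gap(A^\vee)\}$ and $\gap(A)\gap(A^\vee)$.
\end{cor}

\section{Refined duality: proof of Theorem \ref{tB}}
We test the code against an auxiliary $K$-subspace of $L^r$, provided by the following lemma.

\begin{lem}\label{lS}
Let $r\geq1$. Assume that $2\leq\alpha\leq m-2$, or that $r=1$ and $2\leq\alpha\leq m$. There is a $K$-subspace $S\subset L^r$ with $\dim_KS=\alpha r-1$ such that
$$\dim_K(S\cap W)\leq\alpha\dim W-1$$
for every nonzero $L$-subspace $W\subset L^r$.
\end{lem}

We first derive the theorem. Let $C'\subset L^N$ be given by Proposition \ref{pquot}, so that $\M_i(C')\geq\alpha i$ for $1\leq i\leq r$. That proposition also gives $\alpha\leq m$, so the lemma applies. By Theorem \ref{tD}, the codimension of $C'$ is
$$\rho=N-(k-j)=|(\M_j(C),n]\setminus\Hi(C)|=|\Hi(C^\perp)\cap[N]|.$$
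Suppose that $(\alpha r-1)N>rm\rho$. Among the $r\times N$ matrices over $L$, those with all columns in $S$ form a $K$-subspace of dimension $(\alpha r-1)N$. Those with all rows in $C'$ form a $K$-subspace of codimension $rm\rho$. Some nonzero matrix $Y$ therefore has both properties.

Let $i$ be the rank of $Y$ over $L$, and let $W$ be its column space. The columns of $Y$ lie in $S\cap W$, so their $K$-span has dimension $d\leq\alpha i-1$. We can thus write $Y=Y'P$, where $P$ is a $d\times N$ matrix over $K$. The $L$-span of the rows of $P$ belongs to $\Gamma_N$ and contains the row space of $Y$, which is an $i$-dimensional subcode of $C'$. Hence $\M_i(C')\leq\alpha i-1$. This contradiction proves Theorem \ref{tB}.

\begin{proof}[Proof of Lemma \ref{lS}]
If $r=1$, any $K$-subspace of $L$ of dimension $\alpha-1$ will do. Assume now that $2\leq\alpha\leq m-2$.

The field $L$ has at least $q^{\alpha(m-\alpha)}\geq q^m$ subspaces of dimension $\alpha$ over $K$, so $L^\times$ does not act transitively on them. Any two such subspaces are joined by a sequence in which consecutive terms meet in dimension $\alpha-1$. Consequently, there are two $\alpha$-dimensional $K$-subspaces
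$$T_0=T\oplus Ku,\qquad T_1=T\oplus Kv$$
which lie in different orbits. Identify $L^r$ with the space $L[z]_{<r}$ of polynomials of degree less than $r$, and set
$$S=T[z]_{<r}+(u+vz)K[z]_{<r-1},$$
where $T[z]_{<r}$ consists of the polynomials whose coefficients are in $T$.

Consider $f=f_0+(u+vz)g\in S$, with $f_0\in T[z]_{<r}$ and $g\neq0$. Let $e$ be the least exponent occurring in $g$. The coefficients of $f$ of index less than $e$ lie in $T$, and the coefficient of index $e$ lies in $T_0\setminus T$. It follows that the sum defining $S$ is direct, so that
$$\dim_KS=(\alpha-1)r+(r-1)=\alpha r-1.$$
It also follows that the lowest nonzero coefficient of any nonzero element of $S$ lies in $T_0$. By the same argument with the largest exponent, the leading coefficient lies in $T_1$.

Let $W$ have dimension $i\geq1$. Its nonzero elements have exactly $i$ distinct degrees. Filter $S\cap W$ by degree. Taking leading coefficients embeds each of the $i$ successive quotients in $T_1$, so each has $K$-dimension at most $\alpha$. The first one is $S\cap Lf=\Lambda f$, where $f$ is a nonzero element of $W$ of least degree and $\Lambda$ is a $K$-subspace of $L$. Let $f_-$ and $f_+$ be the lowest nonzero coefficient and the leading coefficient of $f$. If $\dim_K\Lambda=\alpha$, then $\Lambda f_-=T_0$ and $\Lambda f_+=T_1$, which is impossible because $T_0$ and $T_1$ lie in different orbits. Hence $\dim_K(S\cap W)\leq\alpha i-1$.
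\end{proof}

\begin{proof}[Proof of Corollary \ref{cB}]
For $r,t\geq1$, let $n=\alpha r+\beta t$, and let $A\subset[n]$ have indicator word
$$(0^{\alpha-1}1)^r\,(0\,1^{\beta-1})^t.$$
The word of $A^\vee$ is $(0^{\beta-1}1)^t(0\,1^{\alpha-1})^r$. Thus $\gap(A)=\alpha$, $\gap(A^\vee)=\beta$ and $|A^\vee|=(\alpha-1)r+t$. If $A$ is a hierarchy, and if $r=1$ or $\alpha\leq m-2$, then Theorem \ref{tB} with $j=0$ gives
$$(\alpha r-1)(\alpha r+\beta t)\leq rm\bigl((\alpha-1)r+t\bigr).$$
For fixed $r$, this fails for all large $t$ provided that
\begin{equation}\label{efail}
(\alpha r-1)\beta>rm.
\end{equation}
By Theorem \ref{tD}, $A$ is a hierarchy if and only if $A^\vee$ is one, so we may exchange $\alpha$ and $\beta$.

If $\min(\alpha,\beta)\leq m-2$, assume that $\alpha\leq m-2$ and take $r=\beta+1$. Then $(\alpha r-1)\beta-rm\geq r-\beta>0$. Otherwise, both numbers are at least $m-1$. We then assume that $\alpha\geq3$ and take $r=1$, which gives $(\alpha-1)\beta\geq\beta+2>m$. In both cases (\ref{efail}) holds.
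\end{proof}

The case $\alpha=\beta=2$ is a true exception. The word of $A$ is then of the form $1^x(01)^t0^y$. For any $m\geq2$, take $\theta\in L\setminus K$ and $C=L^x\times\langle(1,\theta)\rangle^t\times\{0\}^y$. This code has shape $A$, and $C\cap C^q=F_x$, where the exponent denotes the componentwise $q$-th power. If $V\in\Gamma_n$ and $D=C\cap V$ has dimension $r$, then
$$\dim V\geq\dim(D+D^q)\geq2r-\min(r,x)=a_r.$$
Hence $\Hi(C)=A$.

\section{Typical partitions: proof of Theorem \ref{tC}}
For a random subset of $[n]$, both gaps are close to $\log_2n$, so Theorem \ref{tA} only reaches lengths of about $2^{\sqrt m}$. To go further, we use Proposition \ref{pshort} on the irregular parts of $A$ and connect these parts at random.

\begin{defn}
Fix $A\subset[n]$ and an integer $\gamma\geq2$. An interval $J\subset[n]$ is \emph{balanced} if
$$|J|\leq\gamma\bigl(1+\min\{|J\cap A|,|J\setminus A|\}\bigr).$$
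An element of $[n]$ is \emph{exceptional} if it belongs to an unbalanced interval.
\end{defn}

\begin{prop}\label{pblock}
Let $w\geq1$ be an integer, and assume that there are no $w$ consecutive exceptional elements. If $m\geq\gamma(4w+\gamma+26)$, then $A$ is the hierarchy of a code in $L^n$.
\end{prop}

We prove the theorem first and the proposition afterwards. Let $A$ be a uniformly random subset of $[n]$.

\begin{proof}[Proof of Theorem \ref{tC}]
\emph{1)} Take $\gamma=32$ and $w=\lfloor m/128\rfloor-15$, so that $m\geq\gamma(4w+\gamma+26)$. Suppose that $w$ consecutive elements are exceptional, and cover them by a minimal family of unbalanced intervals. The union $U$ of this family is an interval of length $u\geq w$. By minimality, no element lies in three members of the family.

Call $i$ a change if $i,i+1\in U$ and exactly one of them is in $A$. An unbalanced interval $J$ contains at most
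$$2\min\{|J\cap A|,|J\setminus A|\}+1<|J|/16$$
changes. Hence $U$ has at most $u/8$ changes.

For a fixed interval $U$ of length $u$, the number of changes is a sum $Z$ of $u-1$ independent fair bits. Markov's inequality, applied to $7^{-Z}$, gives
$$\Pr(Z\leq u/8)\leq7^{u/8}(4/7)^{u-1}\leq\tfrac74\,2^{-0.45u}.$$
Summing over all intervals of length at least $w$ and applying Proposition \ref{pblock}, we obtain
$$1-\pi(q,m,n)\leq7n\,2^{-0.45w}.$$
This tends to zero for $n\leq2^{m/300}$, because $0.45/128>1/300$.

\emph{2)} Set $t=\lceil m/2\rceil+1$. For large $m$, we have $n\geq2t$ and $m\leq2\log_2n$. For $1\leq p\leq n/2$, consider the event that $p\in A$ and $(p,p+t]\cap A=\emptyset$. Each of these events has probability $2^{-t-1}$, and any two are either disjoint or independent. The number which occur therefore has variance at most its mean $\lfloor n/2\rfloor2^{-t-1}$, and this mean tends to infinity. By Chebyshev's inequality, at least one occurs with probability tending to one.

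By Hoeffding's inequality, with probability at least $1-ne^{-n/m^2}$, which also tends to one, we have
\begin{equation}\label{ehoef}
|(p,n]\setminus A|<\Bigl(\frac12+\frac1m\Bigr)(n-p)\quad\text{for every }1\leq p\leq n/2.
\end{equation}
Suppose that both properties hold and that $A=\Hi(C)$. Let $p=\M_j(C)$ be given by the first property. By (\ref{ehoef}), $A$ meets $(p,n]$, so $\M_{j+1}(C)$ exists and is at least $p+t+1$. Theorem \ref{tB} with $r=1$ and $\alpha=t+1$ then gives $|(p,n]\setminus A|\geq t(n-p)/m$, contrary to (\ref{ehoef}).
\end{proof}

We turn to Proposition \ref{pblock}. The codes used are block triangular, that is, reducible in the sense of \cite{goha}. The count of subspaces follows the pattern of Schofield's dimension count for subrepresentations of a general quiver representation \cite{scho}.

Cut $[n]$ after every non-exceptional element. This gives consecutive blocks $I_1,I_2,\dots$, each of length at most $w\leq m$. We identify an interval of length $u$ with $[u]$ by translation. By Proposition \ref{pshort}, choose for each $j$ a code $D_j\subset L^{I_j}$ of shape $A\cap I_j$ with no excessive subspace. Let
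$$\xi_j:D_j\to L^{I_1\cup\dots\cup I_{j-1}}$$
be independent, uniformly random linear maps.

A \emph{window} $W$ is a union of consecutive blocks. Let $C_W\subset L^W$ be spanned by the restrictions to $W$ of the vectors $y+\xi_j(y)$, for $I_j\subset W$ and $y\in D_j$. This code has shape $A\cap W$. We call $W$ \emph{critical} if $C_W$ has an excessive subspace, while $C_{W'}$ has none for every window $W'\subsetneq W$. A single block is never critical.

\begin{lem}\label{lcrit}
A window made of $h\geq2$ blocks is critical with probability at most $8^{-h}$.
\end{lem}

The proposition follows by the induction familiar from the Lov\'asz local lemma \cite{as}. Let $P_j$ be the probability that the first $j$ blocks contain no critical window, so that $P_0=P_1=1$. Events concerning disjoint windows are independent, hence
$$P_j\geq P_{j-1}-\sum_{h=2}^j8^{-h}P_{j-h}.$$
If $P_i\geq P_{i-1}/2$ for all $1\leq i<j$, then $P_{j-h}\leq2^{h-1}P_{j-1}$, and we get $P_j\geq P_{j-1}/2$. Thus every $P_j$ is positive. For an outcome with no critical window, $C_{[n]}$ has no excessive subspace, and Lemma \ref{lshape} proves Proposition \ref{pblock}.

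\begin{proof}[Proof of Lemma \ref{lcrit}]
Renumber the coordinates and the blocks so that the window is $[N]$, with blocks $(n_{j-1},n_j]$ for $0=n_0<\dots<n_h=N$. We write $A$, $\kappa$, $C$, $D_j$ and $\xi_j$ for the corresponding data restricted to the window. The maps $\xi_j$ are still independent and uniform. An unbalanced interval has length less than $w$ and contains none of $n_1,\dots,n_{h-1}$.

We use subscripts such as $\leq j$ or $>j$ for partial sums. For $V\in\Gamma_N$, put $V_j=V\cap F_{n_j}$, and define nonnegative integers $\ell_j,c_j,r_j,t_j$, for $1\leq j\leq h$, by
$$\ell_{\leq j}=\dim V_j,\qquad c_{\leq j}=n_j-\dim V_j,\qquad r_{\leq j}=\dim(C\cap V_j),$$
$$t_{\leq j}=\dim(C+V+F_{n_j})-\dim(C+V).$$
Then $\ell_j+c_j=n_j-n_{j-1}\leq w$, $r_h\leq\ell_h$ and $t_1\leq c_1$. The \emph{type} of $V$ consists of the four sequences $(\ell_j)_{j>1}$, $(r_j)_{j>1}$, $(c_j)_{j<h}$ and $(t_j)_{j<h}$. It determines $\ell_1$, $c_h$ and the number
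$$X=\sum_{j<i}t_jr_i.$$
Call a type \emph{relevant} if it is the type of an excessive subspace for some outcome in which the window is critical.

\emph{Step 1: inequalities for relevant types.} Assume that the window is critical and that $V$ is excessive. Put $\ell=\dim V$ and $r=\dim(C\cap V)>\kappa(\ell)$, and let $1\leq j<h$. The code of the first $j$ blocks is $C\cap F_{n_j}$. It has no excessive subspace, so $r_{\leq j}\leq\kappa(\ell_{\leq j})$. Therefore
\begin{equation}\label{eleft}
|(\ell-\ell_{>j},\ell]\cap A|<r_{>j}.
\end{equation}
The subspace $V+F_{n_j}$ has dimension $\ell+c_{\leq j}$ and meets $C$ in dimension $r+c_{\leq j}-t_{\leq j}$. The code of the last $h-j$ blocks is the projection of $C$, and it has no excessive subspace either. By (\ref{equot}), we get $r+c_{\leq j}-t_{\leq j}\leq\kappa(\ell+c_{\leq j})$. Therefore
\begin{equation}\label{eright}
|(\ell,\ell+c_{\leq j}]\setminus A|<t_{\leq j}.
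\end{equation}
In particular $r_h,t_1\geq1$, so that
\begin{equation}\label{eX}
\ell_h,c_1\geq1\qquad\text{and}\qquad1\leq r_{>1},\,t_{<h}\leq X.
\end{equation}
The intervals in (\ref{eleft}) and (\ref{eright}) are each balanced or of length less than $w$, whence
\begin{equation}\label{elin}
\ell_{>j}\leq\gamma r_{>j}+w,\qquad c_{\leq j}\leq\gamma t_{\leq j}+w.
\end{equation}
We also claim that
\begin{equation}\label{emax}
\ell_{>1}\leq\gamma X,\qquad c_{<h}\leq\gamma X.
\end{equation}
These two numbers are the lengths of $J=(\ell_1,\ell]$ and $J'=(\ell,n_{h-1}+\ell_h]$. By (\ref{eleft})--(\ref{eX}), either interval has length at most $\gamma X$ if it is balanced. Note that $\ell_1<n_1$ and $\ell_h\geq1$. If $J$ is unbalanced, it does not contain $n_1$, so $\ell<n_1$. Then $J'$ contains $n_1$ and is balanced, and $|J|\leq c_1\leq|J'|$. If $J'$ is unbalanced, it does not contain $n_{h-1}$, so $\ell\geq n_{h-1}$. Then $J$ contains $n_1$ and is balanced, and $|J'|\leq\ell_h\leq|J|$. This proves (\ref{emax}).

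Every block contributes at least one to $\ell_{>1}+c_{<h}$, so we also have $h\leq2\gamma X$.

\emph{Step 2: the number of subspaces.} Fix a relevant type. We use the standard bound $4Q^{ab}$ for the number of $a$-dimensional subspaces of $\mathbb F_Q^{a+b}$. Given $V_{j-1}$, the subspace $V_j$ is determined by an $\ell_j$-dimensional subspace of $K^{(n_{j-1},n_j]}$ and a $K$-linear map from it to $K^{n_{j-1}}/(V_{j-1}\cap K^{n_{j-1}})$. Hence at most $4^hq^E$ elements of $\Gamma_N$ have the prescribed numbers $\ell_j$, where
$$E=\sum_j\ell_jc_j+\sum_{j<h}c_j\ell_{>j}.$$
The first sum is at most $w(c_{<h}+\ell_h)\leq2\gamma wX$. Using (\ref{elin}) twice, and then (\ref{eX}) and (\ref{emax}), we bound the second one:
$$\sum_{j<h}c_j\ell_{>j}\leq wc_{<h}+\gamma\sum_{i>1}r_ic_{<i}\leq wc_{<h}+\gamma wr_{>1}+\gamma^2X\leq(2\gamma w+\gamma^2)X.$$
Thus $E\leq(4\gamma w+\gamma^2)X\leq(m-26\gamma)X$.

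\emph{Step 3: the probability for one subspace.} Fix one of these subspaces $V$, and reveal the maps $\xi_j$ in order. For $j\geq2$, let $\overline V_j$ be the projection of $V_j$ on the $j$-th block. Choose a linear map $\nu_j:\overline V_j\to F_{n_{j-1}}$ such that $y+\nu_j(y)\in V_j$ for all $y$. Conditionally on the earlier maps,
$$\psi_j:D_j\cap\overline V_j\longrightarrow F_{n_{j-1}}\big/\bigl((C\cap F_{n_{j-1}})+V_{j-1}\bigr),\qquad y\longmapsto\xi_j(y)-\nu_j(y),$$
is a uniformly random linear map between fixed spaces. Let $d$ and $\sigma$ be their respective dimensions.

The kernel of $\psi_j$ is the projection of $C\cap V_j$ on the $j$-th block. Since $\xi_j(y)-\nu_j(y)\in C+V$, its cokernel surjects onto $F_{n_{j-1}}/((C+V)\cap F_{n_{j-1}})$. For $V$ to have the fixed type, we therefore need
$$\dim\ker\psi_j=r_j\qquad\text{and}\qquad\dim\coker\psi_j\geq t_{<j}.$$
This is impossible unless $\sigma-d+r_j\geq t_{<j}$. In that case, a union bound over the possible kernels shows that its conditional probability is at most
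$$4q^{mr_j(d-r_j)}q^{-mr_j\sigma}\leq4q^{-mr_jt_{<j}}.$$
Multiplying over $j$, we find that $V$ has the fixed type with probability at most $4^hq^{-mX}$.

\emph{Step 4: summation.} There are at most $2^{Y+h}$ sequences of $h-1$ nonnegative integers with sum at most $Y$. By (\ref{eX}) and (\ref{emax}), at most $2^{(2\gamma+2)X+4h}$ relevant types have a given value of $X$. By Steps 2 and 3, they contribute at most
$$2^{(2\gamma+2)X+4h}\cdot16^h\,q^{-26\gamma X}\leq2^{(2-24\gamma)X+8h}\leq2^{(2-2\gamma)X-3h}\leq4^{-X}8^{-h}$$
to the probability that the window is critical. The middle inequality uses $h\leq2\gamma X$. Summing over $X\geq1$ proves the lemma, and with it Proposition \ref{pblock} and Theorem \ref{tC}.
\end{proof}

\end{document}
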